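# The time-optimal problem and the efficiency of kernels for Hölder classes in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation at a point, in Gaussian white noise on $\mathbb R^d$, over isotropic Hölder classes. For every smoothness $\beta>0$ we show that the exact minimax constant is given, as $d\to\infty$, by a one-dimensional time-optimal problem. For $\beta=2$, the best efficiency of kernels with $\int|K|\le\Lambda$ tends to $(\Lambda/(\Lambda+1))^2$. In particular, non-negative kernels, which are almost optimal on the line, lose a factor of 4 in risk in the limit, while a local quadratic kernel loses nothing.

## 1. Introduction

Let a function of $d$ variables be observed in white noise,

$$dY(t)=f(t)\,dt+\sigma n^{-1/2}dW(t),\qquad t\in\mathbb R^d. \tag{1}$$

Write $\beta=m+\alpha$ with integer $m\ge0$ and $0<\alpha\le1$, and suppose that $f$ lies in

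$$\Sigma_d(\beta,L)=\{f\in C^m(\mathbb R^d):\ |\partial_v^mf(t)-\partial_v^mf(s)|\le L|t-s|^\alpha\ \text{ for all } t,s \text{ and } |v|=1\}, \tag{2}$$

where $\partial_v$ is the directional derivative and $|\cdot|$ is the Euclidean norm. For $\beta=2$ these are the functions with $L$-Lipschitz gradient. The minimax risk at a point, over all estimators, is

$$R_{n,d}=\inf_{\tilde f}\ \sup_{f\in\Sigma_d(\beta,L)}E_f[\tilde f-f(0)]^2. \tag{3}$$

Optimal kernels come from the optimal recovery problem

$$\|x\|^2=\int x^2(t)\,dt\to\inf,\qquad x(0)=1,\quad x\in\Sigma_d(\beta,1), \tag{4}$$

see Donoho and Low (1992) and Klemelä and Tsybakov (2001). For $d=1$ the same problem determines the exact sup-norm constant (Korostelev (1993), Donoho (1994)). The classical solved cases are $\beta\le1$, and $\beta=2$ with $d=1$ (Fuller (1960), Zhao (1997)).

For $d=1$, Leonov (1999) found the bias of the optimal kernel for every $\beta$ and used it to compare kernels for $\beta=2$. His comparison contains two observations.

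(i) The usual non-negative kernels are almost optimal. For the Epanechnikov kernel his criterion is within 3% of its minimum.

(ii) As Fuller had noticed, the function that descends from 1 to rest at 0 in the shortest time almost solves (4). The ratio of the squared norms is 0.9965.

Other work supports (i). Armstrong and Kolesár (2020) find, for $d=1$ and low smoothness, that the weight function of a local polynomial fit matters little, and that fitting a higher degree than necessary costs efficiency. Fan et al. (1997) show that the local linear fit with spherical Epanechnikov weights is asymptotically minimax among linear estimators in every dimension. Their class is larger than (2), since it restricts only the Taylor remainder at the point of estimation.

The aim of this paper is to determine how far (i) and (ii) extend to the classes (2). Observation (ii) persists. Put

$$A_\beta=\max\{g(0):\ g\in\Sigma_1(\beta,1),\ g(u)=0\text{ for }|u|\ge1\}. \tag{5}$$

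Up to scale, this is the time-optimal problem. Let $\omega_d$ be the volume of the unit ball. We prove that for each fixed $\beta>0$, uniformly in $n,\sigma,L$,

$$R_{n,d}=(1+o(1))\,A_\beta^2L^2\Big(\frac{\sigma^2}{nL^2\omega_d}\Big)^{2\beta/(2\beta+d)},\qquad d\to\infty. \tag{6}$$

The constant $A_\beta$ is explicit for integer $\beta$ and for $\beta\le2$. For integer $\beta$ the time-optimal function solves (4) up to a factor independent of $d$. For $\beta=2$ this factor is at most $6/5$. The main tool is the fact that radial extension preserves the Hölder constant exactly.

Observation (i) fails. For every $\beta>1$, kernels with bounded $L_1$-norm are inefficient as $d\to\infty$. We find the exact loss for $1<\beta\le2$. For even $\beta$ we also find it for radial kernels with the minimal number of sign changes. When $\beta=2$, the Epanechnikov kernel needs of order $2^{d/2}d^{-2}$ times as many observations as the best kernel. A local quadratic kernel needs at most $3/2+o(1)$ times as many.

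Section 2 relates the risks to (4). Section 3 contains the general theorems, and Section 4 treats $\beta=2$ in each dimension.

## 2. Preliminaries: kernels, risks and optimal recovery.

A kernel is a function $K\in L_2(\mathbb R^d)$ with $\int(1+|t|)^\beta|K|<\infty$ and $\int K=1$. Put $\gamma=2\beta/(2\beta+d)$ and

$$B(K)=\sup_{f\in\Sigma_d(\beta,1)}\Big|\int Kf-f(0)\Big|,\qquad V(K)=\|K\|^2,\qquad D(K)=B(K)\,[\omega_dV(K)]^{\beta/d}.$$

For $d=1$, $D$ is $2^\beta$ times the criterion of Leonov (1999). The estimator $h^{-d}\int K(t/h)\,dY(t)$ has maximal risk $L^2h^{2\beta}B^2(K)+\sigma^2V(K)/(nh^d)$. Its minimum over $h$ is

$$R(K)=\gamma^{-\gamma}(1-\gamma)^{-(1-\gamma)}\,[LD(K)]^{2(1-\gamma)}\Big(\frac{\sigma^2}{n\omega_d}\Big)^{\gamma}. \tag{7}$$

Let $D_*=\inf_KD(K)$ and $R_*=\inf_KR(K)$, and define

$$\operatorname{eff}(K)=\frac{R_*}{R(K)}=\Big(\frac{D_*}{D(K)}\Big)^{2(1-\gamma)},\qquad N(K)=\Big(\frac{D(K)}{D_*}\Big)^{d/\beta}.$$

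Thus $N(K)$ is the factor by which $n$ must grow for $K$ to reach the risk $R_*$, and $\operatorname{eff}(K)=N(K)^{-\gamma}$.

For a function $g$ of the radius write

$$\langle g\rangle=\omega_d^{-1}\int g(|t|)\,dt=d\cdot\int_0^\infty g(r)r^{d-1}dr,\qquad\text{so that}\qquad \langle(\rho-r)_+^j\rangle=\rho^{d+j}\Big/\binom{d+j}{j}. \tag{8}$$

Rescaling $K$ to $b^dK(b\,\cdot)$ changes neither $D(K)$ nor $\int|K|$. We call $K$ *normalized* if $\omega_dV(K)=1$. Then $D(K)=B(K)$, and the Cauchy–Schwarz inequality gives

$$\int_{|t|\le r}|K|\le r^{d/2},\qquad \int|K(t)|\,(1-|t|)_+\,dt\le\frac{\sqrt2}{d+1}. \tag{9}$$

We use the following compactness property. A sequence in $\Sigma_d(\beta,1)$ that is bounded in $L_2$ of some ball has a subsequence converging locally uniformly, with derivatives up to order $m$, to a member of $\Sigma_d(\beta,1)$. Indeed, the Taylor remainders at the centre are uniformly bounded on the ball. Hence the Taylor polynomials are bounded, and the Arzelà–Ascoli theorem applies.

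In particular, the extrema in (4) and (5) are attained and positive. Denote the value of (4) by $\omega_dJ$, where $J=J_{\beta,d}$.

The next lemma is a version of known results, included for completeness. Its proof combines renormalization (Donoho and Low (1992)), the variational argument of Leonov (1999, Lemma 2), and a one-dimensional subproblem as in Donoho and Liu (1991).

**Lemma 1.** We have

$$D_*=(1-\gamma)\Big(\frac{\gamma^2}{J}\Big)^{\beta/d},\qquad R_*=\gamma^\gamma(1-\gamma)^{1-\gamma}L^2\Big(\frac{\sigma^2}{nL^2\omega_dJ}\Big)^\gamma. \tag{10}$$

If $d\ge2\beta$, then $1-12\beta^2/d^2\le R_{n,d}/R_*\le1$.

*Proof.* Let $x$ solve (4). Testing $K$ on $b^\beta x(\cdot/b)$ gives

$$B(K)\ge b^\beta-b^{\beta+d/2}\sqrt{\omega_dV(K)J},\qquad b>0. \tag{11}$$

The choice $b^{d/2}\sqrt{\omega_dV(K)J}=\gamma$ gives $D(K)\ge(1-\gamma)(\gamma^2/J)^{\beta/d}$.

Conversely, let $x_\rho$ minimize $\int_{|t|\le\rho}x^2$ under the constraints of (4), and let $I_\rho>0$ be the minimum. By compactness, $I_\rho\to\omega_dJ$ as $\rho\to\infty$. By convexity, $\int_{|t|\le\rho}x_\rho y\ge I_\rho$ for every $y$ satisfying those constraints. Taking $y\equiv1$ shows that $z=I_\rho/\int_{|t|\le\rho}x_\rho$ lies in $(0,1]$.

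Let $K$ be the kernel proportional to $x_\rho1_{\{|t|\le\rho\}}$. Taking $y=1\pm(f-f(0))$ gives $B(K)\le1-z$, while $V(K)=z^2/I_\rho$. Hence

$$D(K)\le(1-z)z^{2\beta/d}(\omega_d/I_\rho)^{\beta/d}.$$

The right-hand side is largest at $z=\gamma$. Letting $\rho\to\infty$ and using (7) proves (10).

Finally, put equal prior masses on $\pm f$, where $f=Lb^\beta x(\cdot/b)$ and $b$ is chosen so that $a^2:=n\|f\|^2/\sigma^2=2\beta/d$. Then $f(0)^2=(1+a^2)R_*$. There is a sufficient statistic $X$, Gaussian with mean $\pm a$ and variance 1. The Bayes risk is

$$f(0)^2[1-E\tanh^2(aX)]\ge(1+a^2)(1-a^2-a^4)R_*\ge(1-3a^4)R_*$$

for $a\le1$. □

## 3. Main results.

We first reduce (4) to one variable. Radial extension is known to preserve Hölder spaces up to constants, see Sickel et al. (2012). Here we need the constant to be exactly 1.

**Lemma 2.** Let $k\ge0$, let $g\in C^k(\mathbb R)$ be even, and put $f(t)=g(|t|)$. Then $f\in C^k(\mathbb R^d)$ and $\sup|\partial_v^kf|\le\sup|g^{(k)}|$ for every unit vector $v$.

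*Proof.* Suppose first that $g(u)=G(u^2)$ with $G$ a polynomial. We show that for every $\rho>0$

$$\max_{|t|\le\rho}|\partial_v^kf(t)|\le\max_{|u|\le\rho}|g^{(k)}(u)|. \tag{12}$$

This is trivial for $k=0$, so let $k\ge1$. Put $U(u,y)=G(u^2+y)$ and $H=\partial_u^kU$. Then

$$\partial_v^kf(t)=H\big(t\cdot v,\ |t|^2-(t\cdot v)^2\big),\qquad H(u,0)=g^{(k)}(u).$$

Differentiating the identity $U_y=U_u/(2u)=\frac12\int_0^1U_{uu}(\lambda u,y)\,d\lambda$ a total of $k$ times in $u$ gives

$$H_y(u,y)=\frac12\int_0^1\lambda^kH_{uu}(\lambda u,y)\,d\lambda. \tag{13}$$

For $u\ne0$, two integrations by parts turn this into

$$H_y-\frac{H_u}{2u}=-\frac{k}{2u^2}\int_{[0,1]}[H(u,y)-H(\lambda u,y)]\,\nu_k(d\lambda). \tag{14}$$

Here $\nu_1$ is the unit mass at 0, and $\nu_k(d\lambda)=(k-1)\lambda^{k-2}d\lambda$ for $k\ge2$.

Fix $\eta>0$. Let $H-\eta y$ attain its maximum over $\{y\ge0,\ u^2+y\le\rho^2\}$ at $(u_0,y_0)$, and suppose that $y_0>0$.

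If $u_0\ne0$, the right-hand side of (14) is non-positive there. Along the parabola $u^2+y=u_0^2+y_0$, parametrized by $y$, the derivative of $H-\eta y$ at this point is then at most $-\eta$. This contradicts maximality.

If $u_0=0$, then $H_y\ge\eta$ at this point, and $H_{uu}=2(k+1)H_y$ by (13). The function $u\mapsto H(u,y_0-u^2)-\eta(y_0-u^2)$ therefore has second derivative $2kH_y+2\eta>0$ at zero. This again contradicts maximality.

Thus $y_0=0$. Letting $\eta\to0$, and repeating the argument for $-H$, proves (12).

A general $g$ is the limit in $C^k[-\rho,\rho]$ of even polynomials. Apply (12) to their differences, for the orders $0,\dots,k$. Mixed partial derivatives are linear combinations of directional ones, so the radial extensions converge in $C^k$ on the ball. The bound passes to the limit. □

**Theorem 1.** Let $\beta>0$ and $d\ge1$. An even function $g$ belongs to $\Sigma_1(\beta,L)$ if and only if $g(|\cdot|)$ belongs to $\Sigma_d(\beta,L)$.

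*Proof.* One implication is restriction to a line. For the other we use Korneichuk's method of intermediate approximation, see Korneichuk (1991). Take $L=1$, $f=g(|\cdot|)$ and $\varphi=g^{(m)}$. Fix $t\ne s$ and put $\rho=|t-s|$. By concavity, $u^\alpha\le a+bu$ for $u\ge0$, where $a=(1-\alpha)\rho^\alpha$ and $b=\alpha\rho^{\alpha-1}$. Hence

$$\varphi_1(u)=\inf_w\{\varphi(w)+b|u-w|\}+a/2$$

is $b$-Lipschitz and $|\varphi-\varphi_1|\le a/2$.

Symmetrize $\varphi_1$ so that it has the parity of $\varphi$, and convolve it with a narrow, smooth, even density. Integrating $m$ times from zero gives an even $g_1\in C^{m+1}$ with

$$|g_1^{(m+1)}|\le b,\qquad |(g-g_1)^{(m)}|\le a/2+\eta,$$

where $\eta>0$ is arbitrarily small. Apply Lemma 2 to $g_1$ with $k=m+1$ and to $g-g_1$ with $k=m$. This yields

$$|\partial_v^mf(t)-\partial_v^mf(s)|\le b\rho+a+2\eta=\rho^\alpha+2\eta.\qquad\square$$

**Corollary 1.** $J=\min\langle g^2\rangle$ over even $g\in\Sigma_1(\beta,1)$ with $g(0)=1$. For a radial kernel, $B(K)$ is the supremum of $|\int K(t)g(|t|)\,dt-g(0)|$ over even $g\in\Sigma_1(\beta,1)$.

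*Proof.* Averaging over the orthogonal group preserves $\Sigma_d(\beta,1)$, the value at zero and integrals against radial kernels. It does not increase the $L_2$-norm. Now apply Theorem 1. □

Let $g_*$ be an even solution of (5), and put

$$\tau_\beta=A_\beta^{-1/\beta},\qquad x_{opt}(u)=\tau_\beta^\beta\,g_*(u/\tau_\beta),\qquad J_{opt}=\langle x_{opt}^2\rangle.$$

Thus $[-\tau_\beta,\tau_\beta]$ is the shortest symmetric interval supporting a member of $\Sigma_1(\beta,1)$ equal to 1 at zero. By Corollary 1, $J\le J_{opt}$.

Clearly $A_\beta=1$ for $\beta\le1$. The next two lemmas evaluate $A_\beta$ in other cases by classical means. The extremal function in Lemma 3 is the perfect B-spline (Schoenberg (1971)). The pairing of points in Lemma 4 is that of the Korneichuk–Stechkin lemma (Korneichuk (1991)).

**Lemma 3.** For integer $\beta=k$,

$$A_k=\frac1{k!}\Big[1+2\sum_{1\le j\le k/2}(-1)^j\cos^k\frac{j\pi}{k+1}\Big]. \tag{15}$$

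Moreover, there is a constant $C_k$ such that for every even $g\in\Sigma_1(k,1)$ and $\rho>0$,

$$g(0)\le A_k\rho^k+C_k\sum_{j=0}^{k-1}\rho^j|g^{(j)}(\rho)|. \tag{16}$$

*Proof.* Let $E(u)=\operatorname{sign}(u)\,u^{k-1}/(2(k-1)!)$, so that $E^{(k)}$ is the unit mass at 0. The positive zeros of the Chebyshev polynomial of the second kind $U_k$ are $\cos(j\pi/(k+1))$, $1\le j\le k/2$.

By Descartes' rule of signs, a unique polynomial $p$ in the span of $u^{k-2},u^{k-4},\dots$ interpolates $E$ at these points ($p=0$ if $k=1$). By the same rule they are simple zeros of $P=E-p$, and $P$ has no other positive zeros. By parity, $\operatorname{sign}P=\operatorname{sign}U_k$ a.e.

Integrating $\int_{-1}^1Pg^{(k)}$ by parts and rescaling gives (16) with $\int_{-1}^1|P|$ in place of $A_k$. In particular $A_k\le\int_{-1}^1|P|$.

The function $\operatorname{sign}U_k$ is orthogonal on $[-1,1]$ to polynomials of degree less than $k$, as the substitution $u=\cos\vartheta$ shows. So there is $g\in\Sigma_1(k,1)$ supported in $[-1,1]$ with $g^{(k)}=(-1)^k\operatorname{sign}U_k$ there. For this function

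$$g(0)=\int_{-1}^1|P|=\int_{-1}^1E\operatorname{sign}U_k,$$

and the last integral equals (15). □

For $1<\beta\le2$ and $0\le\theta\le1$ put

$$\kappa=2^{1/\alpha-1},\qquad \ell=\frac1{\kappa+\theta}\le1,\qquad b_\theta=1+(1-\theta)\ell,$$

$$Q_\theta(\varphi)=\int_0^{\kappa\ell}\varphi(u)\,du+\theta\int_0^\ell\big[\varphi(1-\theta w)-\varphi(1+(1-\theta)w)\big]\,dw.$$

Since $\kappa\ell=1-\theta\ell$, for $\theta<1$ we have

$$Q_\theta(-g')=g(0)-\frac{g(1)-\theta g(b_\theta)}{1-\theta}. \tag{17}$$

**Lemma 4.** Let $1<\beta\le2$. Every even $g\in\Sigma_1(\beta,1)$ satisfies $|Q_\theta(-g')|\le\ell^\alpha/\beta$. The value $+\ell^\alpha/\beta$ is attained by an even $g_\theta\in\Sigma_1(\beta,1)$ that vanishes outside $[-b_\theta,b_\theta]$ and has $0\le-g_\theta'\le1$ on $[0,\infty)$. Consequently,

$$A_\beta=\beta^{-1}(1+2^{1/\alpha-1})^{-\alpha}. \tag{18}$$

*Proof.* The function $\varphi=-g'$ is odd, so $|\varphi(u)|\le(2u)^\alpha/2=(u/\kappa)^\alpha$ for $u\ge0$. The bracket in $Q_\theta$ is at most $w^\alpha$ in absolute value. Hence $|Q_\theta(\varphi)|\le(\kappa+\theta)\ell^\beta/\beta=\ell^\alpha/\beta$.

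Both bounds are attained by the continuous odd function given by

$$\varphi(u)=\begin{cases}(u/\kappa)^\alpha,&0\le u\le\kappa\ell,\\ (1-\theta)\ell^\alpha+\theta^{1-\alpha}(1-u)^\alpha,&\kappa\ell<u\le1,\\ (1-\theta)\ell^\alpha-(1-\theta)^{1-\alpha}(u-1)^\alpha,&1<u\le b_\theta,\\ 0,&u>b_\theta.\end{cases}$$

We check that its Hölder constant is at most 1. This is clear on the increasing piece. On the non-increasing part it follows from

$$\theta^{1-\alpha}w^\alpha+(1-\theta)^{1-\alpha}w_1^\alpha\le(w+w_1)^\alpha,\qquad w,w_1\ge0.$$

For two positive points on opposite sides of the maximum, the difference of the values is at most the larger of their differences from the maximum. For points of opposite signs, use $0\le\varphi(u)\le2^{\alpha-1}u^\alpha$ and the concavity of $u^\alpha$.

Now put $g_\theta(u)=\int_{|u|}^\infty\varphi$. Finally, $Q_1(-g')=g(0)$ when $g$ is supported in $[-1,1]$, so $\theta=1$ gives (18). □

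**Theorem 2.** (a) For every fixed $\beta>0$, as $d\to\infty$,

$$J^{1/d}\to\tau_\beta,\qquad D_*\to A_\beta,$$

and (6) holds uniformly in $n,\sigma,L$.

(b) For integer $\beta$ there are $c,C>0$, depending only on $\beta$, such that for all $d\ge1$

$$c\,\tau_\beta^d\,d^{-2\beta}\le J\le J_{opt}\le C\,\tau_\beta^d\,d^{-2\beta}.$$

*Proof.* Let $g_d$ be a minimizer in Corollary 1.

(a) We have $J\le J_{opt}\le\tau_\beta^d\max x_{opt}^2$. Suppose that $J\le\rho^d$ along a subsequence, where $\rho<\rho_1<\tau_\beta$. Then

$$\int_{\rho_1}^\infty g_d^2\le\frac{\rho^d}{d\,\rho_1^{d-1}}\to0.$$

By compactness, the $g_d$ have an even limit point $g\in\Sigma_1(\beta,1)$ with $g(0)=1$ that vanishes outside $[-\rho_1,\rho_1]$. This contradicts the minimality of $\tau_\beta$. So $J^{1/d}\to\tau_\beta$. The other claims follow from Lemma 1, because $\gamma\to0$ and $d\gamma\to2\beta$.

(b) Write $k=\beta$. Taylor's formula at $\tau_k$ gives $|x_{opt}(r)|\le(\tau_k-r)_+^k/k!$ for $r\ge0$. The upper bound now follows from (8).

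For the lower bound let $\rho=\tau_k(1-M/d)$ with $d\ge2M$, where $M$ is chosen below. Put $S^2=d\cdot\int_\rho^{\rho+1/d}g_d^2$. Taylor's formula at $\rho$ and the equivalence of norms on polynomials of degree less than $k$ give

$$d^{-j}|g_d^{(j)}(\rho)|\le C'(S+d^{-k}),\qquad 0\le j<k,$$

with $C'$ depending only on $k$. Since $A_k\rho^k\le1-M/d$ and $\rho\le\tau_k$, inequality (16) implies

$$M/d\le C''(d^{k-1}S+1/d),$$

where $C''$ also depends only on $k$. Take $M=2C''$. Then $S\ge d^{-k}$, and so

$$J\ge\rho^{d-1}S^2\ge c\,\tau_k^d\,d^{-2k}.$$

The finitely many $d<2M$ are covered by decreasing $c$. □

We turn to lower bounds for the kernels in common use. Non-negative kernels are the case $\Lambda=1$ of the next theorem, which assumes no symmetry.

**Theorem 3.** Fix $\Lambda\ge1$, and let $e_d(\Lambda)$ be the supremum of $\operatorname{eff}(K)$ over all kernels with $\int|K|\le\Lambda$.

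(a) For every $\beta>1$, $\ \limsup_{d\to\infty}e_d(\Lambda)<1$.

(b) For $1<\beta\le2$, with $\theta=(\Lambda-1)/(\Lambda+1)$,

$$\lim_{d\to\infty}e_d(\Lambda)=\Big(\frac{\kappa+\theta}{\kappa+1}\Big)^{2\alpha}.$$

For $\beta=2$ this limit is $(\Lambda/(\Lambda+1))^2$.

*Proof.* Let $K$ be normalized, with $\int|K|\le\Lambda$.

(a) For $\eta>0$, the function $f(t)=(1+\eta)^\beta g_*(|t|/(1+\eta))$ lies in $\Sigma_d(\beta,1)$ by Theorem 1. Taylor's formula at the edge of its support gives

$$|f(t)|\le(1+\eta-|t|)_+^\beta\le2^\beta[\eta^\beta+(1-|t|)_+].$$

By (9),

$$D(K)\ge A_\beta(1+\beta\eta)-2^\beta\Lambda\eta^\beta-\frac{2^\beta\sqrt2}{d+1}.$$

Since $\beta>1$, we can fix $\eta$ with $A_\beta\beta\eta>2^\beta\Lambda\eta^\beta$. The claim follows from $D_*\to A_\beta$.

(b) We have $\int K_+\le(1+\Lambda)/2=1/(1-\theta)$. The function $f=g_\theta(|\cdot|)$ lies in $\Sigma_d(\beta,1)$ and satisfies $0\le f\le g_\theta(1)+(1-|t|)_+$. Therefore (9), (17) and Lemma 4 give

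$$D(K)\ge g_\theta(0)-\frac{g_\theta(1)}{1-\theta}-\frac{\sqrt2}{d+1}=\frac{\ell^\alpha}{\beta}-\frac{\sqrt2}{d+1}.$$

To attain this bound, let $u_\rho$ be the uniform density on the ball of radius $\rho$, and consider

$$K_\theta=\frac{u_1-\theta u_{b_\theta}}{1-\theta}.$$

Then $\int|K_\theta|\le\Lambda$ and $\omega_dV(K_\theta)\le\Lambda^2$. The mean of $\rho-|t|$ under $u_\rho$ is $\rho/(d+1)$. Also $b_\theta\le2$, and every even $g\in\Sigma_1(\beta,1)$ has $|g'|\le2$ on $[0,2]$. Corollary 1, (17) and Lemma 4 now give

$$B(K_\theta)\le\frac{\ell^\alpha}{\beta}+\frac{4\Lambda}{d+1}.$$

So the infimum of $D(K)$ under the constraint tends to $\ell^\alpha/\beta$. Theorem 2(a) and (18) finish the proof. □

Now let $\beta=2k$ be even. Call a radial kernel *minimal* if there are $0<s_1<\dots<s_j$, with $0\le j\le k-1$, such that $K(t)q(|t|^2)$ has one sign, where $q(s)=\prod_{i\le j}(1-s/s_i)$. This is the radial form of the restriction on sign changes used by Gasser et al. (1985). It covers the equivalent kernel of every local polynomial fit of degree $\beta-1$ with non-negative radial weights. No bound on $\int|K|$ is imposed.

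**Theorem 4.** Let $\beta$ be even. In every dimension, each minimal kernel satisfies

$$D(K)\ge\frac{d}{(d+4)\,\beta!}.$$

As $d\to\infty$, the supremum of $\operatorname{eff}(K)$ over minimal kernels tends to $(\beta!A_\beta)^2$. For $\beta=2,4,6$ this is $0.25$, $0.0260\ldots$ and $0.0022\ldots$.

*Proof.* Unless $B(K)=\infty$, we have

$$\int K(t)|t|^{2i}dt=0,\qquad 1\le i<k. \tag{19}$$

Let $K$ be a minimal kernel satisfying (19). Then $\int Kq=1$, so $Kq$ is a probability density. If $j<k-1$, then (19) would give $\int Kq|t|^2=0$, which is impossible. So $j=k-1$, and

$$\Big|\int K|t|^\beta\Big|=s_1\cdots s_{k-1}\int Kq\,|t|^2. \tag{20}$$

Interpolate an even $g\in\Sigma_1(\beta,1)$ at the $\beta$ nodes $0,0,\pm\sqrt{s_1},\dots,\pm\sqrt{s_{k-1}}$. The interpolant is an even polynomial of degree less than $\beta$, and the error at $r$ is at most $r^2\prod_i|r^2-s_i|/\beta!$. Together with (19), (20) and Corollary 1, this gives

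$$B(K)=\frac1{\beta!}\Big|\int K|t|^\beta\Big|, \tag{21}$$

the supremum being attained at $g(u)=u^\beta/\beta!$. For $d=1$ and $\beta=2$ this is Lemma 5 of Leonov (1999).

Let $K$ be normalized. If $k\ge2$, put $q_1(s)=q(s)/(1-s/s_1)$. Then $\int Kq_1=1$, and $Kq_1\le0$ for $|t|^2>s_1$. For $|t|^2<s_1$ we have $K\ge0$ and $0<q_1\le1$. Hence $\int_{|t|^2<s_1}K\ge1$, and (9) forces $s_1\ge1$.

For every $k\ge1$ it follows that $0\le Kq\le K$ a.e. in the unit ball. By (9),

$$\int Kq\,|t|^2\ge\int_0^1(1-s^{d/4})\,ds=\frac d{d+4}.$$

With (20) and (21), this proves the lower bound.

For sharpness, let $Z=|t|^2$ with $t$ uniform in the unit ball. Let $p$ be the polynomial of degree less than $k$ such that $E\,p(Z)\pi(Z)=\pi(0)$ for all polynomials $\pi$ of degree less than $k$. The kernel $K=\omega_d^{-1}p(|t|^2)1_{\{|t|\le1\}}$ is minimal and satisfies (19).

Let $\pi_k$ be the monic orthogonal polynomial of degree $k$ for the law of $Z$. Its zeros lie in $(0,1)$, and $\int K\pi_k(|t|^2)=0$. So $|\int K|t|^\beta|=|\pi_k(0)|\le1$, and $B(K)\le1/\beta!$ by (21).

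For $d\ge2$ the density of $Z$ is at least $d/4$ on $[1-1/d,1]$. Extrapolating $p$ from this interval gives $p(0)^2\le Cd^{2k-2}Ep^2(Z)$, with $C$ depending only on $k$. Since $\omega_dV(K)=Ep^2(Z)=p(0)$, we obtain $\omega_dV(K)\le Cd^{2k-2}$. Thus $D(K)\to1/\beta!$, and Theorem 2(a) completes the proof. □

**Remark 1.** For non-integer $\beta>2$, formula (6) identifies the constant with the one-dimensional value (5), for which we have no closed form.

**Remark 2.** All the results concern model (1) and the risk at a point. We do not treat the sup-norm risk for $d>1$, or the effects of a discrete design.

## 4. Explicit bounds for class $\Sigma_d(2,1)$.

Here $A_2=1/4$, $\tau_2=2$ and $\gamma=4/(d+4)$. For $r\ge0$,

$$x_{opt}(r)=\tfrac12(2-r)_+^2-(1-r)_+^2,\qquad x_{opt}^2(r)=\tfrac14(2-r)_+^4-(1-r)_+^2-2(1-r)_+^3.$$

By (8),

$$J_{opt}=\frac{96\cdot2^d-2(d+4)(d+9)}{(d+1)(d+2)(d+3)(d+4)}. \tag{22}$$

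We compare the Epanechnikov kernel with the equivalent kernel of the local quadratic fit with uniform weights on the ball:

$$K_e(t)=\frac{d+2}{2\omega_d}(1-|t|^2)_+,\qquad K_q(t)=\frac{d+2}{4\omega_d}\big[d+2-(d+4)|t|^2\big]1_{\{|t|\le1\}}.$$

**Theorem 5.** Let $\beta=2$.

(a) In every dimension, $\frac56J_{opt}\le J\le J_{opt}$.

(b) In every dimension, $K_e$ is the best non-negative kernel, $\operatorname{eff}(K_e)>1/4$, and

$$\tfrac56N_d\le N(K_e)\le N_d,\qquad N_d=\frac{48\cdot2^d-(d+4)(d+9)}{4\cdot2^{d/2}(d+1)(d+3)}.$$

(c) $\limsup_{d\to\infty}N(K_q)\le3/2$. In particular, $\operatorname{eff}(K_q)\to1$.

*Proof.* For a bounded function $y$ supported in $[0,\rho]$, put $P_y(u)=\langle y(r)(r-u)_+\rangle$. Taylor's formula gives, for even $g\in\Sigma_1(2,1)$,

$$\langle yg\rangle=g(0)\langle y\rangle+\int_0^\rho P_y(u)g''(u)\,du. \tag{23}$$

The second derivative $P_y''$ has the sign of $y$, and $P_y(\rho)=P_y'(\rho)=0$. Therefore:

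(∗) If $y>0$ on $(0,r_0)$ and $y<0$ on $(r_0,\rho)$, then $P_y$ is convex on $[0,r_0]$ and negative on $[r_0,\rho)$.

(a) Take $y=(x_{opt}-\mu)1_{[0,2]}$, with $\mu$ chosen so that $P_y(1)=0$. Thus $\mu$ is the mean of $(2-r)^2/2$ under the density proportional to $(r-1)_+r^{d-1}$ on $[0,2]$. In particular $0<\mu<1/2$, so (∗) applies with $1<r_0<2$.

It follows that $P_y>0$ on $(0,1)$ and $P_y<0$ on $(1,2)$. Hence $x_{opt}''=-\operatorname{sign}P_y$ on $(0,2)$. By (23), $\langle yg\rangle\ge\langle yx_{opt}\rangle$ for every even $g\in\Sigma_1(2,1)$ with $g(0)=1$. Consequently,

$$\langle g^2\rangle\ge2\langle yg\rangle-\langle y^2\rangle\ge2\langle yx_{opt}\rangle-\langle y^2\rangle=J_{opt}-2^d\mu^2.$$

The ratio $(r-1)_+/r^2$ is non-decreasing on $(0,2]$, while $(2-r)^2$ is decreasing. So $\mu$ is at most the mean of $(2-r)^2/2$ under the density proportional to $r^{d+1}$ on $[0,2]$. That is,

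$$\mu\le\frac4{(d+3)(d+4)}.$$

By (22), the inequality $2^d\mu^2\le J_{opt}/6$ therefore follows from

$$2^{1-d}(d+3)(d+4)^2(d+9)\le96(4d+10).$$

The left-hand side is 1000 for $d=1$ and 990 for $d=2$. The ratios of its successive values decrease, so it never exceeds 1000. The right-hand side is at least 1344.

(b) Put

$$J_e=\langle(1-r^2/2)_+^2\rangle=\frac{8\cdot2^{d/2}}{(d+2)(d+4)}.$$

For $K\ge0$ and $b>0$,

$$B(K)\ge\tfrac12\int K|t|^2\ge b^2-\int K\,(b^2-|t|^2/2)_+.$$

So (11) holds with $J_e$ in place of $J$, and $D(K)\ge(1-\gamma)(\gamma^2/J_e)^{2/d}$. Equality holds for $K_e$, because $B(K_e)=d/(2(d+4))$ by (21) and $\omega_dV(K_e)=2(d+2)/(d+4)$.

Thus $N(K_e)=J/J_e$. Since $N_d=J_{opt}/J_e$, the two-sided bound follows from (a). Also $0\le x_{opt}\le(1-r^2/4)_+$, which gives $N(K_e)\le2^{d/2}$. Hence $\operatorname{eff}(K_e)\ge4^{-d/(d+4)}>1/4$.

(c) Let $y(|t|)=\omega_dK_q(t)$. Direct computation gives

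$$\langle y\rangle=1,\qquad\langle yr^2\rangle=0,\qquad\langle y^2\rangle=\frac{(d+2)^2}4,\qquad c_d:=\langle yr\rangle=\frac{d(d+2)}{2(d+1)(d+3)}.$$

Since $\int_0^1P_y=\frac12\langle yr^2\rangle=0$, Corollary 1 and (23) give $B(K_q)=2\int_0^1(P_y)_+$. For $0\le u\le1$,

$$P_y(u)=c_d-u+\langle y(r)(u-r)_+\rangle,$$

and the last term is at most $\frac12(d+2)u^{d/2}$ in absolute value. For large $d$ we therefore have $P_y(3/4)<0$, and (∗) shows that $P_y<0$ on $[3/4,1)$. Hence

$$B(K_q)=c_d^2+O\big(d\,(3/4)^{d/2}\big).$$

Both $(2c_d)^d$ and $(1-\gamma)^{d/2}$ tend to $e^{-2}$. By (10),

$$N(K_q)=\frac{B(K_q)^{d/2}\,\langle y^2\rangle\,J}{(1-\gamma)^{d/2}\gamma^2}=(1+o(1))\frac{d^4J}{64\cdot2^d}.$$

Finally, $J\le J_{opt}\sim96\cdot2^dd^{-4}$. □

Table 1 lists the bounds of Theorem 5(b), rounded outwards.

**Table 1.** The best non-negative kernel for $\beta=2$

| $d$ | $N(K_e)$ | $\operatorname{eff}(K_e)$ |
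|---|---|---|
| 5 | 1.08 – 1.30 | 0.89 – 0.97 |
| 10 | 2.22 – 2.68 | 0.75 – 0.80 |
| 20 | 21.2 – 25.5 | 0.58 – 0.61 |
| 50 | 124,000 – 149,000 | 0.41 – 0.42 |
| $\to\infty$ | of order $2^{d/2}d^{-2}$ | $\to1/4$ |

The radial versions of the other non-negative kernels in Leonov's comparison are handled by (21). Scale the uniform, triangular and time-optimal kernels to the unit ball. Each then has $B\le1/2$, and $\omega_dV$ grows at most polynomially in $d$. With Theorem 4 this gives $D\to1/2$, so their efficiencies tend to $1/4$. The Gaussian kernel has $B=d/2$ and $V=(4\pi)^{-d/2}$. Since $\omega_d^{2/d}\sim2\pi e/d$, its efficiency tends to $e^{-2}$.

Thus $x_{opt}$ nearly solves (4) in every dimension, although in high dimension it is a poor kernel. By Theorem 3, kernels whose efficiency tends to 1 must have negative mass tending to infinity.
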